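# Nearly optimal semilocal convergence criteria for a fifth order iteration, uniform in the Hölder exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semilocal convergence of the fifth order iteration of Arroyo, Cordero and Torregrosa is studied in Banach spaces. For a Fréchet derivative that is Hölder continuous with exponent $q$, the criterion of Singh, Gupta, Martínez and Hueso bounds the Kantorovich parameter $c_0$ by a number that equals $0.2931\ldots$ for $q=1$ and tends to $0$ with $q$. We prove convergence for $c_0\le0.44$, whatever $q\in(0,1]$, and for $c_0\le0.49$ when $q=1$. For an arbitrary concave modulus of continuity, $c_0\le1/3$ suffices. In each case the domain must contain an explicit ball about the starting point. Neither $0.44$ nor $0.49$ can be raised above $1/2$, and the first cannot even if only small exponents are considered. Optimal existence and uniqueness balls are obtained, with error bounds of R-order $(1+q)^2$ in the Hölder case. Two integral equations illustrate the results.

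**Keywords:** Nonlinear equations; Semilocal convergence; Banach space; Hölder condition; Modulus of continuity; Kantorovich condition.

**Mathematics Subject Classification:** 65J15, 65H10, 47J25

## 1. Introduction

Nonlinear integral equations and boundary value problems are usually solved by iteration. A semilocal theorem guarantees convergence from data at the starting point, and its usefulness depends on how large these data may be. For Newton's method with a Lipschitz derivative, Kantorovich's constant $1/2$ is best possible [7]. The constants known for multipoint methods are often much smaller, and it is not clear whether the method or the proof is responsible.

Let $S$ and $T$ be Banach spaces, and let $G$ be a $T$-valued operator, Fréchet differentiable on a neighbourhood of a convex set $D\subseteq S$. For the equation
$$G(x)=0, \tag{1.1}$$
Arroyo, Cordero and Torregrosa [1] proposed the following iteration, known as a fifth order method:
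$$
\begin{aligned}
y_n&=x_n-\Gamma_nG(x_n),\\
z_n&=y_n-5\Gamma_nG(y_n),\\
x_{n+1}&=z_n-\tfrac15\Gamma_n[-16G(y_n)+G(z_n)],\qquad \Gamma_n=G'(x_n)^{-1}.
\end{aligned}\tag{1.2}
$$

Cordero et al. [2] analysed (1.2) by recurrence relations under a Lipschitz condition. Singh et al. [3] extended the analysis to the conditions
$$\|\Gamma_0\|\le\beta,\qquad\|\Gamma_0G(x_0)\|\le\eta,\qquad\|G'(x)-G'(y)\|\le K\|x-y\|^q. \tag{1.3}$$
Their Theorem 2.1, the closest earlier result, requires $c_0=K\beta\eta^q<\tau_1(q)$. Here $\tau_1(1)\approx0.2931$ and $\tau_1(1/2)\approx0.2234$. Moreover, $\tau_1(q)\le1/3$ for all $q$, and $\tau_1(q)\to0$ as $q\to0$ (Remark 2.1).

Later work on fifth order iterations uses $\omega$-continuity conditions [4], or tighter Lipschitz-type bounds on restricted domains [5, 6]. These refinements change the data that enter a criterion. Our question is how large $c_0$ may be for given data. For $q<1$ this is delicate even for Newton's method; see Vertgeim [8] and the survey of Cianciaruso and De Pascale [9].

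In this paper, convergence is proved under each of the following conditions, provided that $D$ contains the closed ball with centre $x_0$ and radius $R\eta$.

| Regularity of $G'$ | Criterion of [3] | Present criterion | $R$ |
|---|---|---|---|
| any concave modulus | not covered | $c_0\le1/3$ | at most $1+5c_0$ |
| Hölder, any $q\in(0,1]$ | $c_0<\tau_1(q)$ | $c_0\le0.44$ | $4.5$ |
| Lipschitz | $c_0<0.2931\ldots$ | $c_0\le0.49$ | $2.4$ |

None of the three constants can be raised above $1/2$. With the precise radius given in Theorem 2.1, the first case already covers every equation admitted by the semilocal theorem of [3].

The proof rests on two observations. First, a step of (1.2) equals three Newton steps with frozen derivative, corrected by a second difference of $G$, which is small. Second, the distance of an iterate from $x_0$ can be controlled by its residual or its error, instead of by the sum of all earlier steps. Existence and uniqueness come from the classical majorant principle [7, 8].

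Section 2 contains the recurrence relations, the convergence theorem and numerical examples. Section 3 examines sharpness, and Section 4 gives the conclusions.

## 2. Semilocal convergence

We first study some scalar functions, then derive recurrence relations for (1.2), and finally prove and apply the convergence theorem.

### 2.1. Properties of the auxiliary functions

Open and closed balls are denoted by $B(x,r)$ and $\overline B(x,r)$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and concave, with $\omega(0)=0$ and $c_0:=\omega(1)>0$. We assume that $\Gamma_0$ exists and that, for some $\eta>0$,

**(1)** $\|\Gamma_0G(x_0)\|\le\eta$,

**(2)** $\|\Gamma_0(G'(x)-G'(y))\|\le\omega(\|x-y\|/\eta)$ for $x,y\in D$.

We call $\omega(t)=c_0t^q$, $q\in(0,1]$, the *Hölder case*. It includes (1.3), with $c_0=K\beta\eta^q$. Set $\nu=(1+q)^2$ in the Hölder case and $\nu=1$ otherwise. Define
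$$\Omega(t)=\int_0^t\omega(r)\,dr,\qquad\phi(t)=t-\Omega(t).$$
The function $\phi$ is concave. If the set $\{\phi>1\}$ is nonempty, it is an interval $(t^*,t^{**})$ with $t^{**}\le\infty$, and $\omega(t^*)<1$.

For $h,m>0$, put
$$d=\frac{\Omega(h)}m,\qquad g=\frac dm\,\omega\big(h+\tfrac52d\big),\qquad f=g\,\omega\big(h+d+\tfrac12g\big)+\tfrac4{25}\Omega(5d). \tag{2.1}$$
In the Hölder case, write
$$p=1+q,\qquad \xi=q/p\in(0,\tfrac12],\qquad \kappa=\omega(h)/m.$$
Then $d=h\delta$, $g=h\gamma$ and $f=mh\,s(\kappa)$, where
$$\delta=\frac\kappa p,\qquad\gamma=\kappa\delta\big(1+\tfrac52\delta\big)^q,\qquad s(\kappa)=\kappa\gamma\big(1+\delta+\tfrac12\gamma\big)^q+\tfrac45\delta^2(5\delta)^q .$$
The functions $\delta$, $\gamma$ and $s(\kappa)/\kappa^{2+q}$ are nondecreasing in $\kappa$. For any $\omega$, the quotient $\Omega(t)/t$ is nondecreasing. Hence, in all cases,
$$d,\quad g,\quad f/h^\nu\quad\text{are nondecreasing in $h$ for fixed $m$.} \tag{2.2}$$
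We shall also use the elementary inequality
$$\log(1+t)\ge\frac{2t}{2+t},\qquad t\ge0. \tag{2.3}$$

**Lemma 2.1.** *In the Hölder case, let $\kappa\le0.8$. Then*
$$\gamma\le\kappa^2(1-\xi)\big(1+\tfrac52\kappa\xi\big),\qquad g\le4d,\qquad h+d+g\le2.52h,\qquad h+5d\le5h. \tag{2.4}$$
*If also $\kappa\ge0.4$, then*
$$s(\kappa)\le\kappa^3(3\kappa)^q+\tfrac45\kappa^2(0.68\kappa)^q. \tag{2.5}$$

*Proof.* The first bound follows from Bernoulli's inequality. Since $(1-\xi)(1+2\xi)\le9/8$, it gives $\gamma\le\frac98\kappa^2\le0.72$. Also $\delta\le0.8$ and $\gamma/\delta\le2.4$. This proves (2.4).

By (2.3), $p^{2+q}\ge e^{2q}$. The second term of $s$ is $\frac45\kappa^2(5\kappa)^qp^{-2-q}$, and $5/e^2<0.68$, so it is bounded as claimed. The same inequality reads $1/p\le(\sqrt p/e)^q$. Thus the first term of $s$ is at most $\kappa^3(\kappa H/e)^q$, where
$$H=\sqrt p\,\Big(\frac1\kappa+\frac5{2p}\Big)\Big(1+\frac\kappa p+\frac9{16}\kappa^2\Big).$$
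As a sum of monomials with positive coefficients, $H$ is convex in $(\log p,\log\kappa)$. Its maximum on $[1,2]\times[0.4,0.8]$ is therefore attained at a corner. The corner values are $7.45$, $8.1$, $6.84\ldots$ and $6.22\ldots$, all less than $3e$. ∎

**Lemma 2.2.** *Let $k=11/14$. For every $q\in(0,1]$,*

(i) $s(0.44)\le0.2408\,e^{-0.412q}$,

(ii) $s(k\cdot0.65^q)\le0.98\,e^{-0.8q-0.4q^2}$,

(iii) $s(k\cdot0.82^q)\le0.98$.

*Proof.* A sum $a_1b_1^q+a_2b_2^q$ with positive parameters is log-convex in $q$. It is thus bounded by $ab^q$ on $[0,1]$ once this holds at $q=0$ and $q=1$.

For $\kappa=0.44$, the right side of (2.5) has the endpoint values $0.240064$ and $0.15878\ldots$. Those of the bound in (i) are $0.2408$ and $0.15948\ldots$. This proves (i).

For $\mu\in\{0.65,0.82\}$ we have $k\mu^q\in[0.4,0.8]$, and (2.5) gives
$$s(k\mu^q)\le\mu^{q^2}\Big[k^3(3k\mu^3)^q+\tfrac45k^2(0.68k\mu^2)^q\Big].$$
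At $q=0$ the bracket equals $0.9789\ldots$. At $q=1$ it equals $0.4254\ldots<0.98e^{-0.8}$ for $\mu=0.65$, and $0.8078\ldots$ for $\mu=0.82$. Since $0.65<e^{-0.4}$, (ii) and (iii) follow. ∎

### 2.2. Recurrence relations

Iteration (1.2) is affine invariant. Replacing $G$ by $v\mapsto\eta^{-1}\Gamma_0G(x_0+\eta v)$, we assume in this subsection that
$$x_0=0,\qquad\eta=1,\qquad G'(0)=I. \tag{2.6}$$
For $v\in D$, condition (2) gives $\|G(v)-G(0)-v\|\le\Omega(\|v\|)$. Hence
$$\phi(\|v\|)\le1+\|G(v)\|. \tag{2.7}$$
By the Banach lemma, $G'(v)$ is invertible when $\omega(\|v\|)<1$, and
$$\|G'(v)^{-1}\|\le\frac1{1-\omega(\|v\|)}. \tag{2.8}$$

The next lemma is the classical result on the modified Newton method [7, 8].

**Lemma 2.3.** *Suppose that $\phi(t)>1$ and $\overline B(0,t)\subseteq D$ for some $t$. Then $G$ has a zero $x^*\in\overline B(0,t^*)$, and no other zero in $B(0,t^{**})\cap D$. The sequences*
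$$v_0=0,\quad v_{j+1}=v_j-G(v_j),\qquad t_0=0,\quad t_{j+1}=1+\Omega(t_j)$$
*satisfy $\|v_j\|\le t_j$, $\|G(v_j)\|\le t_{j+1}-t_j$ and $\|v_j-x^*\|\le t^*-t_j$.*

*Proof.* The sequence $t_j$ increases to $t^*$. The derivative of $v\mapsto v-G(v)$ has norm at most $\omega(\|v\|)$. Starting from $\|v_1\|\le1$, induction gives
$$\|v_{j+1}-v_j\|\le\Omega(t_j)-\Omega(t_{j-1})=t_{j+1}-t_j.$$
So $v_j$ converges to a zero $x^*$, and the estimates hold. By (2.7), every zero in $B(0,t^{**})\cap D$ lies in $\overline B(0,t^*)$. There the map $v\mapsto v-G(v)$ has Lipschitz constant at most $\omega(t^*)<1$, which gives uniqueness. ∎

Now consider one step $x\mapsto y,z,x_+$ of (1.2), where $x\in D$ and $\Gamma=G'(x)^{-1}$ satisfies $\|\Gamma\|\le1/m$. For $v\in D$, put
$$E(v)=G(v)-G(x)-G'(x)(v-x),\qquad P(v)=v-\Gamma G(v)=y-\Gamma E(v).$$
Then $\|E'(v)\|\le\omega(\|v-x\|)$ and $\|E(v)\|\le\Omega(\|v-x\|)$. Comparing the two expressions for $P(v)$ gives
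$$\|y-v\|\le\frac{\|G(v)\|+\Omega(\|v-x\|)}m. \tag{2.9}$$

**Lemma 2.4.** *Let $\|y-x\|\le h$, and define $d,g,f$ by (2.1). Suppose that $g\le4d$ and $\overline B(x,h+5d)\subseteq D$. Then $y$, $w:=P(y)$, $z$ and $x_+$ lie in this ball, and:*

(I) $\|x_+-x\|\le h+d+g$,

(II) $\|G(x_+)\|\le f$,

(III) $\|x_+-P(w)\|\le\frac4{25m}\Omega(5d)$.

(IV) *If $\omega(t)=c_0t$, $b=c_0/(2m)$, and $x^*\in D$ is a zero with $\|x-x^*\|\le r$, then*
$$\|x_+-x^*\|\le b^3r^2(h+r)(h+d+r)+4bd^2 .$$

*Proof.* Let $a=w-y=-\Gamma E(y)$. Then $\|a\|\le d$, $z=y+5a$ and $w=\frac45y+\frac15z$. Since $z=w-4\Gamma G(y)$, the last line of (1.2) becomes
$$x_+=w-\Gamma\big(\tfrac45G(y)+\tfrac15G(z)\big)=\tfrac45P(y)+\tfrac15P(z). \tag{2.10}$$
Thus $x_+-w=-\frac15\Gamma(E(z)-E(y))$. The mean of a concave function over an interval is at most its value at the midpoint, so
$$\|x_+-w\|\le\frac dm\int_0^1\omega(h+5\theta d)\,d\theta\le g .$$
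This proves (I) and the inclusions.

Next consider the second difference
$$J=\tfrac45G(y)+\tfrac15G(z)-G(w)=\tfrac45\int_0^1\big[G'(w+4\theta a)-G'(w-\theta a)\big]a\,d\theta .$$
By (2),
$$\|J\|\le\tfrac45d\int_0^1\omega(5\theta d)\,d\theta=\tfrac4{25}\Omega(5d).$$
Equation (2.10) says that $x_+=P(w)-\Gamma J$, which proves (III).

Since $G-E$ is affine, $J$ is unchanged when $G$ is replaced by $E$. Using $G(v)=G'(x)(v-y)+E(v)$ and (2.10), we get
$$G(x_+)=E(x_+)-\tfrac45E(y)-\tfrac15E(z)=E(x_+)-E(w)-J .$$
Here
$$\|E(x_+)-E(w)\|\le g\int_0^1\omega(h+d+\theta g)\,d\theta\le g\,\omega(h+d+\tfrac12g),$$
and (II) follows.

In the setting of (IV), $P(x^*)=x^*$, and integration of $P'$ gives
$$\|P(v)-x^*\|\le b\,(\|v-x\|+r)\,\|v-x^*\|.$$
Apply this with $v=x,y,w$ in turn. Then add (III), whose right side equals $4bd^2$. ∎

The next lemma gives a set that the iterates cannot leave.

**Lemma 2.5.** *Let $t,\rho>0$, $0<m\le1-\omega(t)$ and $h=\rho/m$. With $d,g,f$ from (2.1), suppose that*

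(i) $g\le4d$ *and* $\overline B(0,t+h+5d)\subseteq D$,

(ii) $f\le\vartheta\rho$ *for some* $\vartheta\in(0,1)$,

(iii) $\phi>1+\rho$ *on* $[t,\,t+h+d+g]$.

*If $\|x_N\|\le t$ and $\|G(x_N)\|\le\rho$, then all later steps are well defined within the ball in (i), and*
$$\|x_{N+n}-x^*\|\le h\,\vartheta^{1+\nu+\dots+\nu^{n-1}},\qquad n\ge0,$$
*the exponent being $0$ for $n=0$.*

*Proof.* Lemma 2.3 provides $x^*$, with $\|x^*\|<t$. Suppose that $\|x\|\le t$ and $\|G(x)\|\le\alpha\rho$, where $0<\alpha\le1$. By (2.8) and (2.2), Lemma 2.4 applies with $\alpha h$ in place of $h$; note that $g/d$ is also nondecreasing in $h$. It gives
$$\|G(x_+)\|\le\vartheta\alpha^\nu\rho,\qquad\|x_+\|\le t+h+d+g .$$
By (2.7), $\phi(\|x_+\|)\le1+\rho$, so (iii) forces $\|x_+\|<t$. Induction yields $\|x_{N+n}\|\le t$ and
$$\|G(x_{N+n})\|\le\rho\,\vartheta^{1+\nu+\dots+\nu^{n-1}}.$$
On $\overline B(0,t)$ we have $\|G'-I\|\le1-m$, and hence $\|G(x)\|\ge m\|x-x^*\|$. The error bound follows. ∎

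### 2.3. Convergence theorem

**Theorem 2.1.** *Suppose that $\Gamma_0$ exists, that (1) and (2) hold, and that $\overline B(x_0,R\eta)\subseteq D$, in one of the following cases.*

| Case | Modulus | Criterion | $R$ | $(N,A,\vartheta)$ |
|---|---|---|---|---|
| (a) | any $\omega$ as in §2.1 | $c_0\le1/3$ | $1+5\Omega(1)$ | $(1,\ \Omega(1),\ 0.5)$ |
| (b) | $c_0t^q$, $0<q\le1$ | $c_0\le0.44$ | $4.5$ | $(2,\ 0.422,\ 0.98)$ |
| (c) | $c_0t$ | $c_0\le0.49$ | $2.4$ | $(2,\ 0.114,\ 0.75)$ |

*Then (1.2) is well defined, the points $x_n,y_n,z_n$ lie in $\overline B(x_0,R\eta)$, and $x_n$ converges to a solution $x^*\in\overline B(x_0,t^*\eta)$ of (1.1). This solution is unique in $B(x_0,t^{**}\eta)\cap D$, and*
$$\|x_{N+n}-x^*\|\le A\eta\,\vartheta^{1+\nu+\dots+\nu^{n-1}},\qquad n\ge0. \tag{2.11}$$
*In particular, in the Hölder case the R-order is at least $(1+q)^2$.*

*Proof.* Assume (2.6). In cases (b) and (c) we may increase $c_0$ to $0.44$ and $0.49$, respectively. Indeed, this lowers $\phi$. So once Lemma 2.3 applies to the larger modulus, it applies to the original one, and by uniqueness it gives the same zero.

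**Case (a).** Let $u=\Omega(1)$. A supporting line of $\omega$ at $1$ gives $\lambda\in[0,1]$ such that
$$\omega(r)\le\tfrac13(1-\lambda+\lambda r),\qquad r\ge0 .$$
Thus $u\le\frac13(1-\frac\lambda2)$, so $u\le\frac13$ and $\lambda u\le\frac16$. Consequently
$$\omega(1+ru)\le\tfrac13\big(1+\tfrac r6\big),\qquad r\ge0. \tag{2.12}$$

At $x_0$ we have $m=h=1$, $d=u$ and $g\le\frac{17}{36}u$. By concavity, $\frac4{25}\Omega(5d)\le\frac45d\,\omega(\frac52d)$. Lemma 2.4 therefore gives $\|x_1\|\le1+\frac32u$ and
$$\|G(x_1)\|\le\Big(\frac{17}{36}\cdot\frac{29}{72}+\frac4{15}\Big)u\le0.46u .$$

We verify Lemma 2.5 for $N=1$, $t=1+\frac52u$, $\rho=0.46u$ and $m=1-\omega(t)$. By (2.12), $m\ge\frac{19}{36}$, so $h\le u\le\frac13$. Put $\mu=1-\frac5{12}\lambda$. Then
$$m\ge\tfrac23-\tfrac56\lambda u\ge\tfrac23\mu,\qquad\omega(h/2)\le\tfrac13\big(1-\tfrac56\lambda\big)=\tfrac13(2\mu-1).$$
It follows that $h\le0.69u/\mu$ and $d/h\le\omega(h/2)/m\le1-\frac1{2\mu}\le\frac12$. Therefore
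$$h+5d\le0.69u\Big(\frac6\mu-\frac5{2\mu^2}\Big)\le0.69\cdot3.6\,u<\tfrac52u<1 .$$
In particular, $t+h+5d\le R$ and $g\le d/(3m)\le\frac23d$, which gives (i). Next,
$$f\le\tfrac13\big(g+\tfrac45d\big)\le\tfrac{11}{45}h\le\tfrac{11}{45}\cdot\tfrac{36}{19}\rho<\tfrac12\rho,$$
which gives (ii). Finally, concavity and (2.12) give $\Omega(t)\le u+\frac52\cdot\frac{29}{72}u$, so $\phi(t)>1+0.49u$. Since $\omega(R)\le\frac{11}{18}$, the function $\phi$ increases on $[0,R]$. This gives (iii), and (2.11) follows because $h\le u$.

**Case (b).** Let $\omega(r)=0.44r^q$. We show that Lemma 2.5 applies after two iterations. We use twice the fact that $e^{-1/r}$ is concave for $r\ge\frac12$.

*The first iteration.* Here $m=h=1$ and $\kappa=0.44$. Lemmas 2.1 and 2.4 give
$$\|x_1\|\le1+0.44(1-\xi)+0.1936(1-\xi)(1+1.1\xi)\le1.648-0.506\,\xi .$$
The last inequality holds because the difference, $0.0144-0.08536\xi+0.21296\xi^2$, has negative discriminant. The function
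$$\exp\frac1{2+q}=\exp\Big(1-\frac1{2-\xi}\Big)$$
is concave in $\xi\in[0,\frac12]$, with endpoint values $e^{1/2}>1.648$ and $e^{1/3}>1.395$. It therefore bounds $\|x_1\|$, and (2.3) gives $\|x_1\|^q\le\sqrt p$.

On $[1,2]$, the concave function $\sqrt p-0.44p$ is at least $\sqrt2-0.88$. Hence
$$\frac{d}{dp}\log(1-0.44\sqrt p)=-\frac{0.22}{\sqrt p-0.44p}\ge-0.412 .$$
Together with Lemma 2.2(i), this yields
$$1-\omega(\|x_1\|)\ge m_1:=0.56e^{-0.412q},\qquad\|G(x_1)\|\le0.43\,m_1 .$$

*The second iteration.* Take $m=m_1$ and $h=0.43$. Then $\kappa=k(0.43e^{0.412})^q\le k\cdot0.65^q$. Since $1.648+5h<R$, Lemma 2.4 applies. With (2.4) and Lemma 2.2(ii), it gives
$$\|x_2\|\le1.648+2.52\cdot0.43<2.8,\qquad\|G(x_2)\|\le\rho:=0.236\,e^{-1.2q-0.4q^2}. \tag{2.13}$$

*Location of $x_2$.* Put $t=2.3-\xi$. The function
$$\exp\frac{10}{12+5q}=\exp\Big(\frac{10}7-\frac{50}{7(12-7\xi)}\Big)$$
is concave in $\xi$, with endpoint values $e^{5/6}>2.3$ and $e^{10/17}>1.8$. It therefore bounds $t$, and (2.3) gives
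$$t^q\le1+\tfrac56q. \tag{2.14}$$
Since $\log p\le q-0.3q^2$ for $q\in[0,1]$, we also have
$$p^2\rho\le0.236\,e^{0.8q-q^2}\le0.236\,e^{0.16}<0.28 .$$
Using (2.14) and $1/p=1-\xi$, we obtain
$$
\begin{aligned}
\phi(t)-1-\rho&\ge(2.3-\xi)\big(0.56+\tfrac{0.44}6\xi\big)-1-0.28(1-\xi)^2,\\
\phi(2.8)-1-\rho&\ge1.8-0.44\,\frac{2.8^p}p-\frac{0.28}{p^2}.
\end{aligned}
$$
The first right side is concave in $\xi\in[0,\frac12]$, with endpoint values $0.008$ and $0.004$. The second is concave in $p\in[1,2]$, with endpoint values $0.288$ and $0.0052$. Both are thus positive, and concavity of $\phi$ gives
$$\phi>1+\rho\quad\text{on }[t,2.8]. \tag{2.15}$$
By (2.7) and (2.13), $\|x_2\|<t$.

*The remaining iterations.* The power series of $-\log(1-0.655q)$ has positive coefficients, and $-\log0.345<1.065$. Hence $-\log(1-0.655q)\le0.655q+0.41q^2$. By (2.14),
$$1-\omega(t)\ge0.56(1-0.655q)\ge m:=0.56\,e^{-0.655q-0.41q^2}.$$
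Then $h=\rho/m\le0.422e^{-q/2}$. Since $\log0.422<-0.86$,
$$\kappa\le k\,e^{-0.86q-0.5q^2+0.655q+0.41q^2}\le k\,e^{-0.2q}\le k\cdot0.82^q .$$
Lemma 2.2(iii) gives condition (ii) of Lemma 2.5 with $\vartheta=0.98$. Condition (i) follows from (2.4), because $t+5h\le4.41<R$.

It remains to check (iii). If $q\ge\frac12$, then
$$t+h+d+g\le2.3-\tfrac13+2.52\cdot0.422\,e^{-1/4}<2.8,$$
and (2.15) applies. If $q\le\frac12$, then $\omega(R)\le0.44\sqrt{4.5}<1$, so $\phi$ increases on $[t,R]$ and (iii) again follows from (2.15). Lemma 2.5 now gives (2.11).

**Case (c).** Let $\omega(r)=0.49r$. Since $\phi(2)>1$, Lemma 2.3 applies, with
$$t^*=1.75220\ldots,\qquad t_3=1.379756\ldots,\qquad t_4=1.466413\ldots$$

In the first iteration, $m=h=1$, $d=0.245$, $g<d$ and $h+5d<R$. Moreover, $P(w)=v_3$. By (III), $\|x_1-v_3\|\le0.058825$. Lemma 2.3 then gives
$$\|x_1\|\le1.4386,\qquad\|x_1-x^*\|\le0.432,\qquad\|G(v_3)\|\le0.087 .$$

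In the second iteration, (2.8) allows $m=0.295$, so $b\le0.831$. Inequality (2.9) with $v=v_3$ gives
$$\|y_1-x_1\|\le0.059+\frac{0.087+0.245\cdot0.059^2}{0.295}\le h:=0.357 .$$
Then $d=bh^2\le0.106$, $g<2d$ and $\|x_1\|+h+5d<R$. By (IV),
$$\|x_2-x^*\|\le0.831^3\cdot0.432^2\cdot0.789\cdot0.895+4\cdot0.831\cdot0.106^2<0.114 .$$

Now suppose that $\|x-x^*\|\le r=0.114\alpha$, where $0<\alpha\le1$. Then $\|x\|\le t^*+0.114$, and (2.8) allows $m=0.085$. Hence $br\le\alpha/3$. By (2.9) with $v=x^*$, we have $\|y-x^*\|\le br^2$, so we may take $h=\frac43r$. This gives
$$d\le\tfrac{16}{27}\alpha r,\qquad g<2d,\qquad\|x\|+h+5d<2.36<R .$$
By (IV),
$$\|x_+-x^*\|\le\Big(\frac1{27}\cdot\frac73\cdot\frac{79}{27}+\frac43\cdot\frac{256}{729}\Big)\alpha^3r\le0.114\cdot\tfrac34\alpha^4 .$$
Induction proves (2.11) with $\nu=4$. ∎

**Remark 2.1.** The criterion $c_0<\tau_1(q)$ of [3] implies $c_0<1$ and $\tilde s^{\,q}<(1-c_0)^{1+q}$. Here $\tilde s$ and $\tilde t$ denote the values at $c_0$ of the functions (2.3) and (2.4) of that paper. With $a=c_0/(1+q)$, they satisfy
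$$\tilde s\ge a+(1+c_0)\tilde t,\qquad\tilde t\ge a+a^2+\tfrac a5(5a)^q .$$
If $c_0\ge\frac13$, then $\tilde t\ge\frac29$ and $\tilde s>\frac49$, while $(1-c_0)^{1+q}\le(\frac49)^q$. So the criterion forces $c_0<\frac13$. The domain radius required in [3] exceeds $(1+5a)\eta$, which is the radius in case (a). Thus the hypotheses of [3, Theorem 2.1] imply those of case (a).

The criterion also forces $(c_0/2)^q<1-c_0$. For any fixed $c_0>0$ this fails when $q$ is small, so $\tau_1(q)\to0$ as $q\to0$.

### 2.4. Numerical examples

Both examples are variants of equations considered in [3]. They are posed on $D=C[0,1]$ with the sup-norm and $x_0\equiv1$.

**Example 2.1.** *Consider the Hammerstein operator*
$$G(x)(s)=x(s)-1-\frac{11}5\int_0^1\big(\min\{s,u\}-su\big)\max\{x(u),0\}^{5/4}\,du .$$

The linear integral operator has norm $1/8$. Hence (1.3) holds with $q=\frac14$, $K=\frac{11}{32}$, $\beta=\frac{32}{21}$ and $\eta=\frac{44}{105}$, so $c_0=0.4214\ldots$. By Remark 2.1, these data fail the criterion of [3]. Theorem 2.1(b) applies, with $t^*<1.62$ and $t^{**}>73$. The iteration converges to a solution in $\overline B(x_0,0.68)$, which is unique in $B(x_0,30.5)$.

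**Example 2.2.** *For $\lambda>0$, consider the Fredholm operator*
$$G(x)(s)=x(s)-1-\lambda\int_0^1\frac s{s+u}\,x(u)^2\,du .$$

Put $a=\lambda\log2$, and assume $a<\frac12$. Then (1.3) holds with $q=1$, $K=2a$, $\beta=1/(1-2a)$ and $\eta=a\beta$, so $c_0=2a^2/(1-2a)^2$. The criterion of [3] requires $\lambda<0.313$. Theorem 2.1(c) gives convergence for all $\lambda\le0.3588$. For comparison, Kantorovich's bound $c_0=\frac12$ is reached at $\lambda=0.3606\ldots$.

## 3. Sharpness analysis

Let $\sigma(q)$ be the supremum of the numbers $c$ with the following property: in all Banach spaces, (1.2) is well defined and converges to a solution whenever $D=S$ and (1), (2) hold with $\omega(t)=ct^q$.

**Theorem 3.1.** *For all $q\in(0,1]$,*
$$0.44\le\sigma(q)\le\Big(\frac q{1+q}\Big)^q .$$
*Moreover,*
$$0.49\le\sigma(1)\le\tfrac12,\qquad\limsup_{q\to0}\sigma(q)\le\tfrac12 .$$
*In Theorem 2.1, the radii $t^*\eta$ and $t^{**}\eta$ are best possible, and so is the radius $R\eta$ in case (a).*

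*Proof.* The lower bounds follow from Theorem 2.1.

On $\mathbb R$, take the usual majorant $G(x)=x-1-\Omega(\max\{x,0\})$, with $x_0=0$ and $\eta=1$. Condition (2) holds because $\omega$ is subadditive. The zeros of $G$ are the solutions of $\phi=1$. Under the hypotheses of Theorem 2.1 these are $t^*$ and, when it is finite, $t^{**}$. Also $z_0=1+5\Omega(1)$. This proves the claims on the radii. For $\omega(t)=ct^q$ we have $\max\phi=\frac q{1+q}c^{-1/q}$, so there is no zero if $c>(q/(1+q))^q$.

For small $q$ we construct a cycle. Fix $\varepsilon>0$. There is an odd function $G:\mathbb R\to\mathbb R$ with a Lipschitz derivative taking values in $[1,2+\varepsilon]$ such that
$$G(1)=2,\quad G(5)=10,\quad G(9)=18,\quad G(20)=30,\quad G'(1)=1,\quad G'(20)=2 .$$
Indeed, the required means of $G'$ on $[0,1]$, $[1,5]$, $[5,9]$ and $[9,20]$ are $2,2,2$ and $\frac{12}{11}$. They lie in $(1,2+\varepsilon)$, so $G'$ can be chosen even, continuous, piecewise linear and constant beyond $20$.

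From $x_0=20$, iteration (1.2) gives $y_0=5$, $z_0=-20$ and $x_1=-1$. From $x=1$ it gives $y=-1$, $z=9$ and $x_+=-1$. By oddness, $x_n=(-1)^n$ for all $n\ge1$, so the iteration does not converge.

If $L$ is a Lipschitz constant of $G'$, then
$$|G'(x)-G'(y)|\le\min\{1+\varepsilon,\,L|x-y|\}\le(1+\varepsilon)^{1-q}L^q|x-y|^q .$$
With $\beta=\frac12$ and $\eta=15$, this gives $\sigma(q)\le\frac12(1+\varepsilon)^{1-q}(15L)^q$. Let $q\to0$ and then $\varepsilon\to0$. ∎

## 4. Conclusions

When the domain contains the ball specified in Theorem 2.1, iteration (1.2) converges for $c_0\le0.44$ under any Hölder condition, for $c_0\le0.49$ under a Lipschitz condition, and for $c_0\le1/3$ under any concave modulus of continuity. The decay of the earlier bound as $q\to0$ is therefore not a property of the method.

The Lipschitz criterion is within $2\%$ of optimal. The Hölder criterion is within $12\%$ of the best constant independent of $q$, and within $12\%$ of optimal in the limit $q\to0$. The exact values of $\sigma(q)$ are not determined here.
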